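# PROCESSING NETWORKS: EVEN WHEELS AND THE CONVERSE OF THE BASIS THEOREM

Claude

*Autonomous unpublished manuscript*

## Abstract

Koene proved that every basis of a processing network has a representative spanning tree, and gave an example in which the converse fails. Under his assumption that the transportation arcs connect the network, we determine exactly when it can fail.

1. Any two representative spanning trees of a basis-sized subgraph are linked by single exchanges and by rotations of configurations called wheels.
2. Such a subgraph is a basis for all processing coefficients if and only if it has a representative spanning tree and no even spanning wheel.
3. The converse of Koene's theorem holds throughout a network, for all coefficients, if and only if the network has no even wheel.

Deciding property 2 is coNP-complete. Property 3 can be decided in polynomial time if the number of processes is fixed. It can also be decided in polynomial time for networks obtained by adding a full set of artificial arcs to a network in which every processing node has exactly one arc besides those of its process.

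## 1. Introduction

In a processing network certain nodes split or combine flow in prescribed proportions. The main theorem of Koene [8] gives a necessary condition for a subgraph to be a basis of the associated linear program: one arc can be selected from every active process so that the selected arcs and the basic transportation arcs form a spanning tree. Figure 7 of [8] shows a subgraph which meets this condition and is singular for certain proportions.

This paper replaces the necessary condition by an exact description. We show that Koene's example is the first member of a family, the even wheels, and that this family is the only obstruction. Thus it can be read from the graph whether a subgraph is a basis for no coefficients, for all coefficients, or for almost all but not all coefficients. In a network without even wheels the bases, and even the sign patterns of the simplex tableaux, do not depend on the coefficients.

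Chapter 2 fixes the notation and chapter 3 reviews earlier work. The structural lemmas are proved in chapter 4, and chapter 5 deals with recognizing even wheels. The theorems are collected in chapter 6.

## 2. Mathematical formulation

We use the model of [8]. Let $G(N,A)$ be a directed graph on $n$ nodes without loops. Paths, cycles and trees disregard arc directions unless stated otherwise.

A set $PN\subseteq N$ of *processing nodes* is given. Each $i\in PN$ has a set $PA(i)$ of $m_i\ge2$ *processing arcs*. These are all its outgoing arcs if $i$ is a *refining node*, and all its incoming arcs if $i$ is a *blending node*. We also speak of process $i$, of *order* $m_i$. The sets $PA(i)$ are disjoint, and the remaining arcs form the set $TA$ of *transportation arcs*. The end of $a\in PA(i)$ other than $i$ is its *far end*.

The *coefficients* $\alpha$ range over the convex set

$$\Omega=\Big\{\alpha \;\Big|\; \alpha_a>0 \text{ for all processing arcs } a,\quad \sum_{a\in PA(i)}\alpha_a=1 \text{ for all } i\in PN\Big\}.$$

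"Almost all" refers to Lebesgue measure on $\Omega$. Fix an arc $r_i\in PA(i)$ for each process. The equations of the flow problem are

$$\sum_{a\text{ leaves }u}x_a-\sum_{a\text{ enters }u}x_a=b_u,\qquad u\in N, \tag{1}$$

$$\frac{\alpha_a}{\alpha_{r_i}}\,x_{r_i}-x_a=0,\qquad i\in PN,\ a\in PA(i)-\{r_i\}. \tag{2}$$

Costs and capacities play no part here. The matrix of (1)–(2) is denoted by $T(\alpha)$. A *basis graph* for $\alpha$ is a set of arcs whose columns form a basis of the column space of $T(\alpha)$.

As in [8], **the graph $(N,TA)$ is assumed to be connected** in every network whose bases are considered. By [8, lemmas 2 and 3], $T(\alpha)$ then has rank

$$\rho=n-1+\sum_{i\in PN}(m_i-1),$$

and a basis graph misses at most one arc of each $PA(i)$.

Any set $B$ of $\rho$ arcs that misses at most one arc of each $PA(i)$ will be called a *candidate*. Process $i$ is *active* in $B$ if $PA(i)\subseteq B$. The condition on the size of $B$ says that its transportation arcs and active processes number $n-1$ together.

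A *selection* $\tau$ of $B$ chooses an arc $\tau(i)\in PA(i)$ for each active process $i$. Let $E(\tau)$ consist of the chosen arcs and the transportation arcs of $B$. If $E(\tau)$ is a spanning tree, we call $\tau$ a *representative spanning tree* of $B$. In that case the components of $(N,B\cap TA)$ are the *transportation trees* of $B$.

## 3. Known results on basis structure

Koene's theorem states that a basis graph is a candidate with a representative spanning tree. He obtains the tree from a counting condition, a step that also follows from a theorem of Lovász [11]. Simplex methods for processing networks were developed by Koene [9] and by Chen and Engquist [5]. Bases of related models were characterized by Cambini, Gallo and Scutellà [3], Beckenbach [2], and Kaul and Rumpf [7]. These approaches combine a tree-like structure with a smaller numerical matrix, which still has to be nonsingular.

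The algebraic tools of section 4.1 are standard. A determinant of the kind studied here is a signed sum over the common bases of two matroids, and it is generically nonzero if a common base exists; see [12, section 2.2]. It is nonzero for all positive parameters when its terms agree in sign, a principle also used for reaction networks [18]. Pairs of matrices for which the terms agree are the Pfaffian pairs of Webb [17,12]. These facts do not say which subgraphs cause a disagreement of signs.

Two extreme cases are classical.

- If no transportation tree contains two active processing nodes, the signs agree by Tutte's directed matrix-tree theorem [16].
- If one transportation tree contains all active processing nodes, the question is whether a nonnegative sign pattern forces nonsingularity. This is governed by the cycle criterion of Bassett, Maybee and Quirk [1]. It is decidable in polynomial time by the work of Robertson, Seymour and Thomas [15] and McCuaig [13].

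The wheel criterion covers both cases and everything between them. Its proof starts with the shortest-cycle argument familiar from matroid intersection and from the study of principal minors. The additional step shows that the resulting cycle of exchanges always turns around a single tree. To my knowledge this criterion and the complexity results of chapter 5 are new.

Chapter 5 uses three published results.

**(F)** (Fortune, Hopcroft and Wyllie [6].) Given a directed graph and distinct nodes $s_1,s_2,t_1,t_2$, it is NP-complete to decide whether there are node-disjoint directed paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.

**(R)** (Robertson and Seymour [14].) Given an undirected graph and node sets $Z_1,\dots,Z_h$ whose total size is bounded by a constant, one can decide in polynomial time whether there are node-disjoint trees containing $Z_1,\dots,Z_h$ respectively.

**(L)** (Liu and Yoo [10].) Fix $h$, $m$ and $r$. Given an undirected graph and $h$ pairs of nodes, one can decide in polynomial time whether the pairs can be joined by node-disjoint paths, each of length $r$ modulo $m$.

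## 4. Basis structure and wheels

### 4.1. The determinant of a candidate

Let $e_u\in\mathbb R^N$ be the unit vector of node $u$. For a transportation arc $a=(u,w)$ put $v_a=e_u-e_w$. For $a\in PA(i)$ with far end $w$ put $v_a=e_i-e_w$, whatever the direction of $a$. Define

$$g_i(\alpha)=\sum_{a\in PA(i)}\alpha_av_a .$$

The vectors $v_a$ ($a\in TA$) and $g_i(\alpha)$ ($i\in PN$) are the *compact columns*. Up to scaling they are the columns of the compact formulation in [8].

For a candidate $B$, take the $n-1$ compact columns of its transportation arcs and active processes in a fixed order, and delete one fixed row. Let $D_B(\alpha)$ be the determinant of the resulting matrix. Since the columns sum to zero, these choices affect only its overall sign.

**Lemma 1:** A candidate $B$ is a basis graph for $\alpha$ if and only if $D_B(\alpha)\ne0$.

**Proof:** As $|B|=\rho$, the set $B$ is a basis graph exactly when $T(\alpha)x=0$ has no nonzero solution supported in $B$. Equations (2) say that $x_a=\alpha_a\xi_i$ for all $a\in PA(i)$ and some number $\xi_i$. For an inactive process this forces $\xi_i=0$. The homogeneous equations (1) then become

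$$\sum_{a\in B\cap TA}x_av_a+\sum_{i\text{ active}}\pm\,\xi_i\,g_i(\alpha)=0,$$

with plus for refining and minus for blending. Any one row of this system is implied by the others. □

For a selection $\tau$, let $\varepsilon(\tau)$ be the determinant obtained by replacing each $g_i(\alpha)$ with $v_{\tau(i)}$. It is a maximal minor of an incidence matrix. Hence $\varepsilon(\tau)=\pm1$ if $\tau$ is a representative spanning tree, and $\varepsilon(\tau)=0$ otherwise. We call $\varepsilon(\tau)$ the *sign* of $\tau$. Linearity in each column gives

$$D_B(\alpha)=\sum_\tau\varepsilon(\tau)\,\alpha^\tau,\qquad \alpha^\tau:=\prod_{i\text{ active}}\alpha_{\tau(i)}. \tag{3}$$

**Lemma 2:** If $B$ has no representative spanning tree, then $D_B$ is identically zero. Otherwise $D_B(\alpha)\neq0$ for almost all $\alpha$, and $D_B$ has a zero in $\Omega$ if and only if two representative spanning trees have opposite signs.

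**Proof:** The first assertion follows from (3). Let $\tau$ be a representative spanning tree. If $\alpha_{\tau(i)}\to1$ for all active $i$, then $D_B(\alpha)\to\varepsilon(\tau)$. So the polynomial $D_B$ does not vanish identically on $\Omega$, and its zero set has measure zero.

If both signs occur, the same limit shows that $D_B$ takes both signs on the convex set $\Omega$, so it has a zero there. If only one sign occurs, all nonzero terms of (3) have that sign. □

### 4.2. Wheels

A *wheel of length* $k\ge2$ in $G$ consists of

- node-disjoint trees $R,V_1,\dots,V_k$, where a tree may be a single node;
- distinct processing nodes $i_1,\dots,i_k$ in $R$;
- arcs $a_j,b_j\in PA(i_j)$ with far ends in $V_j$ and $V_{j+1}$ respectively, indices being taken modulo $k$.

The trees together must contain no arc of the processes $i_1,\dots,i_k$, and at most one arc of each other process.

The wheel is *even* if $k$ is even. The tree $R$ is its *hub*. The arcs $a_j,b_j$ and the paths joining their far ends inside $V_1,\dots,V_k$ form a cycle, the *rim*.

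A wheel is a *spanning wheel of the candidate* $B$ if

- its trees cover $N$;
- $i_1,\dots,i_k$ are active in $B$;
- the arcs of its trees are exactly the transportation arcs of $B$ and one arc of every other active process.

Figure 7 of [8] is a wheel of length two. Its hub has nodes $s,1,2,A,B$, and its other trees have nodes $3,7,5$ and $4,8,6$.

A spanning wheel gives two representative spanning trees: add all the $a_j$ to its trees, or add all the $b_j$. The passage from the first to the second is a *rotation* of length $k$. The passage between two representative spanning trees that differ at just one process is an *exchange*.

To compare signs we use the following computation. Let $\sigma$ be a representative spanning tree, let $S$ be a set of active processes, and let $\tau$ be a selection agreeing with $\sigma$ outside $S$. Deleting the arcs $\sigma(i)$, $i\in S$, from $E(\sigma)$ leaves a spanning forest $F$ with $|S|+1$ components.

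For $v\in\mathbb R^N$, let $\bar v$ list the sums of $v$ over these components. The kernel of $v\mapsto\bar v$ is spanned by the $v_a$ with $a\in F$. The arcs $\sigma(i)$, $i\in S$, form a tree $Q$ on the components, so their vectors $\bar v_{\sigma(i)}$ are a basis of the zero-sum vectors. Hence there is a unique $S\times S$ matrix $M$ with

$$\bar v_{\tau(i)}=\sum_{j\in S}M_{ji}\,\bar v_{\sigma(j)},\qquad i\in S .$$

For $U\subseteq S$, let $\sigma_U$ be the selection that agrees with $\tau$ on $U$ and with $\sigma$ elsewhere. Adding multiples of the columns of $F$ to other columns leaves a determinant unchanged. Therefore

$$\varepsilon(\sigma_U)=\varepsilon(\sigma)\det M[U], \tag{4}$$

where $M[U]$ is the principal submatrix on $U$.

**Lemma 3:** An exchange preserves the sign. A rotation of length $k$ multiplies it by $(-1)^{k-1}$.

**Proof:** For an exchange at $i$ take $S=\{i\}$. Both arcs join the component of $F$ containing $i$ to the other component, so $M=(1)$. For a rotation take $S=\{i_1,\dots,i_k\}$. Then $\bar v_{b_j}=\bar v_{a_{j+1}}$, so $M$ is the matrix of a cyclic permutation of length $k$. In both cases apply (4) with $U=S$. □

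### 4.3. Linking the representative spanning trees

The central fact is that no other moves are needed.

**Lemma 4:** Any representative spanning tree of a candidate can be transformed into any other by exchanges and rotations, in such a way that no process changes its arc more than once.

**Proof:** Let $\sigma\neq\tau$ be the two trees, and let $S$ be the set of processes at which they differ. We use induction on $k=|S|$. If $k=1$, they differ by an exchange.

Let $k\ge2$. If $\sigma_U$ is a representative spanning tree for some nonempty proper subset $U$ of $S$, apply induction to the pairs $\sigma,\sigma_U$ and $\sigma_U,\tau$. The first transformation changes only processes in $U$, and the second only processes in $S-U$.

By (4) we may therefore assume that

$$\det M\ne0,\qquad \det M[U]=0\quad\text{for }\emptyset\ne U\subsetneq S. \tag{5}$$

We show that $\sigma$ and $\tau$ then differ by one rotation.

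Form a directed graph on $S$ with an arc from $i$ to $j$ whenever $M_{ji}\ne0$. By (5) it has no loops. It has a directed cycle, because $\det M\neq0$. Let $U$ be the node set of a shortest directed cycle. Any further arc inside $U$ would give a shorter one. So $M[U]$ has exactly one nonzero entry in each row and column, and $\det M[U]\ne0$. By (5), $U=S$.

The whole directed graph is thus a single cycle $i_1,\dots,i_k$. This means that $\bar v_{\tau(i_j)}$ is a nonzero multiple of $\bar v_{\sigma(i_{j+1})}$. In other words,

$$\tau(i_j)\text{ and }\sigma(i_{j+1})\text{ join the same two components of }F. \tag{6}$$

Let $X_j$ be the component of $F$ containing $i_j$. It is an end of $\tau(i_j)$, so by (6) it is an end of the edge $\sigma(i_{j+1})$ of the tree $Q$. The component $X_{j+1}$ is also an end of that edge. Hence, for every $j$, either $X_j=X_{j+1}$ or these two components are joined by $\sigma(i_{j+1})$.

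Suppose that the second alternative holds for some $j$. Deleting $\sigma(i_{j+1})$ from $Q$ separates $X_j$ from $X_{j+1}$. But the sequence $X_{j+1},X_{j+2},\dots,X_{j+k}=X_j$ connects them using only other edges of $Q$, a contradiction. So all the $X_j$ are one component $R$.

Every edge of $Q$ is now incident with $R$, so $Q$ is a star. Let $V_j$ be the other end of $\sigma(i_j)$. Then $R,V_1,\dots,V_k$ are the distinct components of $F$. By (6) the far end of $\tau(i_j)$ lies in $V_{j+1}$. With $a_j=\sigma(i_j)$ and $b_j=\tau(i_j)$ we have a spanning wheel whose rotation takes $\sigma$ to $\tau$. □

**Lemma 5:** A candidate has representative spanning trees of both signs if and only if it has an even spanning wheel.

**Proof:** By lemma 3 the two trees of an even spanning wheel have opposite signs. Conversely, link two trees of opposite signs as in lemma 4. Some step changes the sign, and by lemma 3 that step is a rotation of even length. □

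The first classical case of chapter 3 is recovered by counting.

**Lemma 6:** If each transportation tree of $B$ contains at most one active processing node, then $B$ has no spanning wheel.

**Proof:** The hub of a spanning wheel of length $k$ consists of, say, $r$ transportation trees joined by $r-1$ processing arcs. These arcs belong to distinct active processes other than $i_1,\dots,i_k$. So the hub contains at least $r-1+k>r$ active processing nodes, and two of them lie in one transportation tree. □

For statements about a whole network the spanning requirement can be dropped.

**Lemma 7:** Every wheel in $G$ extends to a spanning wheel, of the same length, of some candidate.

**Proof:** As long as the trees do not cover $N$, the connectedness of $(N,TA)$ gives a transportation arc between a covered and an uncovered node. Add it to the tree concerned. In the end the $k+1$ trees cover $N$ and have $n-k-1$ arcs.

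Let $B$ contain the transportation arcs of these trees, all arcs of $i_1,\dots,i_k$ and of the processes used in the trees, and $m_i-1$ arcs of every other process $i$. Its transportation arcs and active processes number $(n-k-1)+k=n-1$. So $B$ is a candidate, and the enlarged wheel is a spanning wheel of it. □

No even length can be left out of the list of obstructions. Take refining nodes $i_1,\dots,i_k$, give $i_j$ arcs to nodes $u_j$ and $u_{j+1}$ (indices modulo $k$), and add a node $s$ with transportation arcs to all these $2k$ nodes. This network has a wheel of length $k$. The hub of any wheel must contain $s$, so its rim is the unique cycle avoiding $s$. Hence no other length occurs.

## 5. Recognition of even wheels

A network is *singly attached* if each processing node $i$ is incident with exactly one arc $f(i)$ outside $PA(i)$. Thus a refining node has one incoming arc and a blending node has one outgoing arc. Every flow problem of chapter 2 can be modelled in this way by splitting its processing nodes.

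For a network $G$, let $G^+$ be obtained by adding a node $z$ and an *artificial* transportation arc between $z$ and every node of $G$. These arcs point towards refining nodes and away from all other nodes of $G$. This is the usual way to start the network simplex method. The transportation arcs of $G^+$ connect it, whether or not those of $G$ connect $G$.

### 5.1. A single candidate

**Lemma 8:** Given a candidate and one of its representative spanning trees, it is NP-complete to decide whether the candidate has an even spanning wheel. This remains so under all of the following restrictions:

- the network is $G^+$ with $G$ singly attached;
- all processes are refining processes of order two;
- one transportation tree contains at most two active processing nodes, and every other contains at most one.

**Proof:** A wheel can be checked in polynomial time. For hardness take an instance of (F), without loops or parallel arcs. The following steps do not change its answer.

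1. Delete the arcs entering $s_1$ or $s_2$ and the arcs leaving $t_1$ or $t_2$. Add the arcs $(s_1,t_2)$ and $(s_2,t_1)$ if they are absent.
2. Delete all nodes from which neither $t_1$ nor $t_2$ can be reached.
3. If a node has $d\ge2$ outgoing arcs, replace them by one arc to the root of a binary out-tree. The $d-1$ inner nodes of this tree are new, and its leaves are the $d$ former successors.

Call the result $H$, and let $W$ be its set of nodes other than $t_1,t_2$. Each old node in $W$ has one outgoing arc. Each new node has one incoming and two outgoing arcs. Every node can reach $t_1$ or $t_2$, and there are disjoint directed paths from $s_1$ to $t_2$ and from $s_2$ to $t_1$.

Form $G$ from $H$ by declaring the new nodes to be refining nodes and adding a transportation arc $a^*=(s_1,s_2)$. Let $B$ consist of all arcs of $G$ and the artificial arc $(t_2,z)$. It has $|W|+2$ compact columns and $G^+$ has $|W|+3$ nodes, so $B$ is a candidate of $G^+$.

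A selection $\tau$ amounts to choosing, for each $u\in W$, one arc of $H$ leaving $u$. If the chosen arcs contain a directed cycle, then $\varepsilon(\tau)=0$. Otherwise they lead from each $u\in W$ to a node $t(u)\in\{t_1,t_2\}$.

In the latter case we compute the sign, as in the all minors matrix-tree theorem [4]. Delete row $z$. Order the rows as $W,t_1,t_2$, and the columns as $W,a^*,(t_2,z)$, with the same order on $W$. In column $a^*$ subtract the columns along the chosen path from $s_1$ and add those along the chosen path from $s_2$. This column becomes $e_{t(s_1)}-e_{t(s_2)}$, and the matrix is now block triangular. Its $W\times W$ block is the identity minus a nilpotent matrix, so that block has determinant $1$. The remaining $2\times2$ block gives

$$\varepsilon(\tau)=\begin{cases}+1&\text{if } t(s_1)=t_1,\ t(s_2)=t_2,\\-1&\text{if } t(s_1)=t_2,\ t(s_2)=t_1,\\0&\text{if } t(s_1)=t(s_2).\end{cases}$$

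Chosen paths ending at different nodes are disjoint. Conversely, any two disjoint directed paths in $H$ from $\{s_1,s_2\}$ to $\{t_1,t_2\}$ extend to a choice without directed cycles. To see this, let every node off the paths choose an arc that decreases its directed distance to them.

It follows that a tree of sign $-1$ always exists and can be found in polynomial time. A tree of sign $+1$ exists exactly when the instance of (F) has a solution. By lemma 5, this is exactly when $B$ has an even spanning wheel.

The first two restrictions hold by construction. For the third, the transportation arcs of $H$ form a forest, since they lie in a representative spanning tree. At most one of them leaves any node. So each component of this forest has exactly one node that no such arc leaves, and hence at most one refining node. The arc $a^*$ merges two components, and $(t_2,z)$ only attaches $z$. □

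### 5.2. A whole network

**Lemma 9:** For a fixed number $p$ of processes, of arbitrary orders, one can decide in polynomial time whether $G$ has an even wheel.

**Proof:** Enumerate an even $k$ with $2\le k\le p$, the processes $i_1,\dots,i_k$, the arcs $a_j,b_j$, and one permitted arc of every other process. For fixed $p$ there are polynomially many choices.

Let $Z_0=\{i_1,\dots,i_k\}$, and for $1\le j\le k$ let $Z_j$ consist of the far ends of $a_j$ and $b_{j-1}$. The choice can be completed to a wheel exactly when the transportation arcs and permitted arcs contain node-disjoint trees through $Z_0,\dots,Z_k$. These sets have total size at most $3p$, so (R) applies. □

In $G^+$ wheels can be described by cycles. A *turn* of a cycle $C$ is a processing node $i$ such that $C$ contains two arcs of $PA(i)$. The turns of the rim of a wheel are exactly $i_1,\dots,i_k$.

**Lemma 10:** $G^+$ has an even wheel if and only if $G$ has a cycle $C$ of one of the following types.

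(I) $C$ has a positive even number of turns.

(II) $C$ has no turn, and it contains arcs $a\in PA(i)$ and $b\in PA(j)$, $i\neq j$, such that $i$ and $j$ lie in the same component of $C-\{a,b\}$. Moreover, there are arcs $a'\in PA(i)$ and $b'\in PA(j)$ whose far ends are not on $C$.

**Proof:** Take an even wheel in $G^+$. If $z$ lies in none of $V_1,\dots,V_k$, the rim is a cycle of type (I).

Otherwise we may assume that $z\in V_1$. The arcs $b_1,a_2$, the path in $V_2$ between their far ends, and the path in $R$ between $i_1$ and $i_2$ form a cycle of $G$ without turns. The far ends of $a_1$ and $b_2$ lie in $V_1$ and $V_3$, where $V_3=V_1$ if $k=2$. They are therefore off this cycle, which is of type (II).

Conversely, let $C$ be of type (I), with $k$ turns. No two turns are consecutive on $C$, because the sets $PA(i)$ are disjoint. Deleting the turns therefore leaves $k$ nonempty paths. Together these contain no arc of a process at which $C$ turns, and at most one arc of any other process. Take them as $V_1,\dots,V_k$, and form the hub from the artificial arcs at the turns.

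Finally let $C$ be of type (II). Let $R$ be the component of $C-\{a,b\}$ containing $i$ and $j$, and let $V_2$ be the other component. Form $V_1$ from the artificial arcs at the far ends of $a'$ and $b'$. With $(i_1,a_1,b_1)=(i,a',a)$ and $(i_2,a_2,b_2)=(j,b,b')$ this is a wheel of length two. □

**Lemma 11:** If $G$ is singly attached, one can decide in polynomial time whether $G^+$ has an even wheel.

**Proof:** Give each arc of $G$ the length

$$\ell(a)=|\{i\in PN\mid a\in PA(i)\}|-|\{i\in PN\mid a=f(i)\}| .$$

Consider the contribution of process $i$ to the length of a cycle $C$ in $G$. It is $2$ if $i$ is a turn. Otherwise $C$ either avoids $i$, or uses $f(i)$ and one arc of $PA(i)$, and the contribution is $0$. Hence

$$C\text{ has an even number of turns}\iff \ell(C)\equiv0\pmod 4. \tag{7}$$

Replace each arc $a$ by an undirected path of $\ell(a)+4\ge2$ edges. By (L), we can then test for one path, or two node-disjoint paths, with given ends and given $\ell$-lengths modulo $4$. Different residues for the two paths, and paths consisting of a single node, are handled by attaching pendant paths of suitable lengths at the ends. We perform two families of tests.

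1. Choose a process $i$ and distinct arcs $a,a'\in PA(i)$. Test for a path in $G-i$ between their far ends, of length $-\ell(a)-\ell(a')$ modulo $4$.
2. Choose processes $i\ne j$, distinct arcs $a,a'\in PA(i)$ and distinct arcs $b,b'\in PA(j)$. Delete the far ends of $a'$ and $b'$, and discard the choice if this deletes an end of $a$ or $b$. Test for two node-disjoint paths, one between $i$ and $j$ and one between the far ends of $a$ and $b$, of total length $-\ell(a)-\ell(b)$ modulo $4$. There are four pairs of residues to try.

The number of tests is $O(|A|^4)$. By (7), some test of the first family succeeds exactly when there is a cycle of type (I). Every cycle of type (II) makes a test of the second family succeed.

Conversely, a successful test of the second family gives a cycle with an even number of turns. If this number is zero the cycle is of type (II), and otherwise it is of type (I). By lemma 10, some test succeeds if and only if $G^+$ has an even wheel. □

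## 6. Conclusion

The following theorems concern processing networks whose transportation arcs connect all nodes. Except where a restriction is stated, refining and blending processes of any order are allowed.

**Theorem 1:** For a candidate $B$, exactly one of the following holds.

(a) $B$ has no representative spanning tree. Then $B$ is a basis graph for no $\alpha\in\Omega$.

(b) $B$ has a representative spanning tree and no even spanning wheel. Then $B$ is a basis graph for every $\alpha\in\Omega$.

(c) $B$ has an even spanning wheel. Then $B$ is a basis graph for almost all, but not all, $\alpha\in\Omega$.

In cases (b) and (c), every representative spanning tree $\tau$ can be reached from a fixed one by exchanges and rotations. The parity of the number of even-length rotations used depends only on $\tau$. Let $w_0(\alpha)$ and $w_1(\alpha)$ be the sums of $\alpha^\tau$ over the trees of even and odd parity respectively. Then $B$ is a basis graph for $\alpha$ if and only if

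$$w_0(\alpha)\ne w_1(\alpha).$$

**Proof:** The three cases follow from lemmas 1, 2 and 5. Reachability is lemma 4. By lemma 3, the parity records whether $\tau$ has the same sign as the fixed tree. So (3) reads $D_B=\pm(w_0-w_1)$, and lemma 1 applies. □

Part (a) is Koene's theorem. The last condition is the counterpart of the condition for generalized networks, recalled in [8, chapter 3], that the two products of gains around a cycle must differ.

**Theorem 2:** The following statements about a network are equivalent.

(a) For every $\alpha\in\Omega$, the basis graphs are exactly the candidates with a representative spanning tree.

(b) The family of basis graphs does not depend on $\alpha$.

(c) The network has no even wheel.

If they hold, then for every basis the sign pattern of the simplex tableau of the compact columns (without cost row and right-hand side) is independent of $\alpha$.

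**Proof:** By theorem 1, each of (a) and (b) says that no candidate has an even spanning wheel. By lemma 7 this is equivalent to (c). In that case each $D_B$ is either identically zero or of constant nonzero sign on $\Omega$. By Cramer's rule every entry in a nonbasic column of the tableau is, up to a fixed sign, a quotient of two such determinants. □

**Theorem 3:**

(a) Given a candidate with a representative spanning tree, it is coNP-complete to decide whether it is a basis graph for every $\alpha$. The answer is always yes if each transportation tree contains at most one active processing node. The problem is already coNP-complete if a single transportation tree may contain two, all processes are refining processes of order two, and the network is $G^+$ with $G$ singly attached.

(b) The statements of theorem 2 can be decided in polynomial time for networks with a fixed number of processes. They can also be decided in polynomial time for the networks $G^+$ with $G$ singly attached, with any number of processes.

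**Proof:** Part (a) follows from theorem 1 and lemmas 6 and 8. Part (b) follows from theorem 2 and lemmas 9 and 11. □

For the networks $G^+$ with $G$ singly attached, it is thus coNP-complete to decide whether one given basis survives every change of coefficients, while it takes polynomial time to decide whether all bases do. Whether the latter holds for every network with connected transportation arcs is not settled here.
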